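\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Cov}{\operatorname{Cov}}

\title{Debiasing Arbitrary Estimators:\\ Calibration-Free Confidence Regions in High-Dimensional Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Debiasing turns a high-dimensional estimator into coordinatewise confidence intervals. Its theory needs a negligible remainder term, or else a special algorithm combined with a special design. For general neural networks, the remainder has been calibrated on ground-truth data, which gives conservative intervals that hold on average over signals. We show that an arbitrary reconstruction map can be debiased from a single set of randomly designed measurements, for a fixed signal and without ground truth. The estimator uses out-of-bag reconstructions and is exactly unbiased. Under moment bounds, with $m$ measurements, the $r$-th largest coverage error among all coordinates is of order at most $\min(r,m)^{-1/4}$, up to logarithmic factors in $m$. No sparsity, consistency, convexity, continuity or stability is assumed, and the bound does not involve the ambient dimension. The result covers sub-Gaussian designs and variable-density Fourier sampling. Exceptional coordinates can occur, but they disappear for stable maps such as Lipschitz unrolled networks. For Fourier sampling at rate $p$, the average variance is at most $(\sigma^2+\mathrm{MSE})/p$, where $\mathrm{MSE}$ is the per-pixel error of the network.
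\end{abstract}

\section{Introduction}

Many of the best methods for high-dimensional inverse problems are learned, and little is known about the distribution of their errors. For the LASSO, confidence intervals are obtained by \emph{debiasing} \cite{ZZ,GBRD,JM14}. One adds a back-projection of the residual, after which the error is a Gaussian term $W$ plus a remainder $R$. For very sparse signals, $R$ is negligible.

Hoppe, Mayrink Verdun, Laus, Krahmer and Rauhut \cite{source} showed numerically that $R$ is comparable to $W$ in realistic problems, both for the LASSO and for networks in magnetic resonance imaging (MRI). They proposed two corrections. The first estimates moments of $|R_j|$ from ground-truth signals and applies an empirical Chebyshev inequality. It works for any estimator, but its guarantee is an average over random signals, and its observed coverage is essentially $100\%$. The second gives radii about half as large, but it \emph{assumes} that $R$ is a centered Gaussian. In their regression experiments it covers between $88.5\%$ and $94.3\%$ of the support at nominal level $95\%$.

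This leaves a basic question. \emph{Can an arbitrary estimator be debiased so that, for the signal actually measured, its errors are Gaussian with a variance that can be read off the data?} Reserving some measurements for the correction achieves this, but those measurements are lost to the reconstruction, and the others are lost to the correction. We show that the answer is yes when all measurements serve both purposes. The precise statement is in Section \ref{sec:main}.

\begin{theorem}[Informal Version]
Let $b=Ax+\varepsilon$, where $x\in\mathbb C^N$ is fixed and $A$ has $m$ i.i.d.\ rows with known second moments, or is a randomly masked Fourier matrix. Let $f$ be any reconstruction map. Suppose that the entries of $A$, the noise and the held-out residuals of $f$ have moments of their natural size. From $(A,b)$ and calls to $f$, one can compute an unbiased estimator $\hat x^u$ and regions $\mathcal C_j(\alpha)$ around it such that, for every $r$, all but fewer than $r$ coordinates satisfy
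\[
\big|\Prob(x_j\in\mathcal C_j(\alpha))-(1-\alpha)\big|\le \frac{\operatorname{polylog}(m)}{\min(r,m)^{1/4}} .
\]
\end{theorem}

The proof uses orthogonality twice. After averaging over random subsamples, any algorithm can react strongly to only a few directions in the space of weights on the measurements. Non-normality at coordinate $j$ requires a strong reaction to directions attached to $j$, and the directions attached to different coordinates satisfy a Bessel inequality. So an algorithm can spoil only a few coordinates.

\textbf{Contributions.}
\begin{enumerate}
\item We prove \textbf{asymptotically exact coverage for arbitrary estimators}, with a finite-sample error bound, for a fixed signal and without calibration data (Theorem \ref{thm:main}). For a given accuracy and moment bound, the number of calls to $f$ does not depend on the dimensions (Proposition \ref{prop:mc}).
\item For stable maps, we prove the guarantee at \textbf{every coordinate} (Theorem \ref{thm:stable}). An example shows that this fails for general maps.
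\item We determine the \textbf{size of the regions}. For Fourier masks the total variance obeys an exact formula, which no unbiased estimator can improve as a function of the held-out errors (Proposition \ref{prop:length} and Appendix \ref{app:disc}).
\end{enumerate}

\section{Background and Problem Formulation}

Let $\K$ be $\R$ or $\mathbb C$, identified with $\R^d$, $d\in\{1,2\}$. Tensor products are real, so $y\otimes z=yz^T$ is a $d\times d$ matrix for $y,z\in\K$. We write $|\cdot|$ for Euclidean and Frobenius norms, $\|\cdot\|$ for the operator norm and $\|\cdot\|_q$ for the $L^q$ norm of a random variable. We observe the rows $a_k^*$ of $A$ and
\[
b_k=a_k^*x+\varepsilon_k,\qquad k=1,\dots,m,\quad m\ge3,
\]
where $x\in\K^N$ is deterministic. The pairs $X_k=(a_k,\varepsilon_k)$ are independent, and $\E[\varepsilon_k\mid a_k]=0$. The matrices $C_k=\E a_ka_k^*$ are known. We scale the rows so that $\Sigma=\sum_kC_k\succeq I$, and set $M=\Sigma^{-1}$. We consider two designs.
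\begin{itemize}
\item[(D1)] \emph{I.i.d.\ rows.} Here $C_k=\Sigma/m$. The noise distribution is unknown.
\item[(D2)] \emph{Random mask.} Fix vectors $u_k$ with $\sum_ku_ku_k^*=I$ and probabilities $p_k\in(0,1]$. Let $a_k=\xi_ku_k/\sqrt{p_k}$ and $\varepsilon_k=\xi_k\nu_k/\sqrt{p_k}$. Here $\xi_k\sim\mathrm{Bernoulli}(p_k)$, and $\nu_k$ is independent centered noise with known covariance $\sigma^2I_d/d$. Unsampled rows are zero, and $M=I$.
\end{itemize}
A \emph{reconstruction map} assigns to each $T\subseteq[m]$ a vector $f(T)\in\K^N$ that is a measurable function of $(a_i,b_i)_{i\in T}$. A network trained on independent data is one example.

The classical debiased estimator is $\hat x+MA^*(b-A\hat x)$, with $\hat x=f([m])$. Its error is $W+R$, where
\[
W=MA^*\varepsilon,\qquad R=(MA^*A-I)(x-\hat x).
\]
Since $\hat x$ depends on $A$, the remainder need not be centered. If $f$ enforces $A\hat x=b$, the correction even vanishes and the whole bias of $\hat x$ remains. A theorem for arbitrary $f$ therefore needs a different estimator.

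\textbf{Related Works.} \emph{Debiased estimators.} The remainder is negligible for sufficiently sparse signals under Gaussian designs \cite{JM18} and bounded orthonormal systems \cite{Fourier}, and for learned ISTA under a consistency condition \cite{LISTA}. When $N$ is proportional to $m$, adjusted estimators are asymptotically normal under Gaussian designs for the LASSO \cite{CMW}, convex penalties \cite{BZ} and Lipschitz first-order iterations \cite{BT}. Further results treat gradient descent for designs with independent entries \cite{HX}, and convex penalties for rotationally invariant designs \cite{LS}. Each restricts both the algorithm and the design. The closest in spirit is Bellec and Zhang \cite{BZ}, who use Gaussian Stein identities and show that few directions can be exceptional. For variable-density Fourier sampling, Gaussian errors were observed empirically for a tailored message passing scheme \cite{VDAMP}.

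\emph{Cross-fitting and bagging.} Our point estimator applies a known device. Leave-one-out and out-of-bag corrections are used in randomized experiments \cite{WDTT,LOOP}, and repeated cross-fitting and its bagged variants in debiased machine learning \cite{DML,CSA,WS}. The usual normality proofs make the fluctuation of the learner negligible. Otherwise a covariance between folds appears. It was computed for specific high-dimensional estimators in \cite{JMSS}, and \cite{Fava} proves normality under a locality condition. That bagging stabilizes any algorithm is due to Soloff, Barber and Willett \cite{SBW}; Lemma \ref{lem:bag} is a variant of their result that includes second differences. Our Stein argument is a discrete analogue of limit theorems for Skorokhod integrals \cite{NNP}. The new point is that its error terms are small at almost every coordinate, whatever the learner.

\emph{Uncertainty quantification in imaging.} Conformal pixelwise intervals \cite{Ang,Gia} need ground truth and hold on average over images, as in \cite{source}. Likelihood-based confidence sets for a whole image are studied in \cite{GK}. Held-out $k$-space data are used for self-supervised training in \cite{SSDU}.

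\section{Out-of-Bag Confidence Intervals}\label{sec:main}

Fix $\eta\in(0,1/2]$. Let $S\subseteq[m]$ be independent of the data and omit each index independently with probability $\eta$. Write $\E_S$ for the average over $S$ alone. The \emph{out-of-bag reconstructions} are
\[
g_k=\E_Sf(S\setminus k),\qquad g_{kl}=\E_Sf(S\setminus\{k,l\}).
\]
With $t_k(g)=M[C_kg+a_k(b_k-a_k^*g)]$, the classical estimator is $\sum_kt_k(\hat x)$. We use instead
\begin{equation}\label{eq:est}
\hat x^u=\sum_kt_k(g_k),\qquad
\hat V_j=V_0+\sum_ky_{k,j}\otimes y_{k,j}+\sum_{k\ne l}D_{kl,j}\otimes D_{lk,j}.
\end{equation}
Here $D_{kl}=t_k(g_k)-t_k(g_{kl})$ is the effect of measurement $l$ on term $k$, and
\[
\text{(D1): } V_0=0,\ \ y_k=t_k(g_k)-\frac{\hat x^u}{m};\qquad
\text{(D2): } V_0=\frac{\sigma^2}{d}I_d,\ \ y_k=\sqrt{1-p_k}\,a_k(b_k-a_k^*g_k).
\]
Let $c_\alpha$ be the $(1-\alpha)$-quantile of $\chi^2_d$. The confidence region is the interval or ellipse
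\[
\mathcal C_j(\alpha)=\{z\in\K:(z-\hat x^u_j)^T\hat V_j^{-1}(z-\hat x_j^u)\le c_\alpha\},
\]
with $\mathcal C_j(\alpha)=\K$ if $\hat V_j$ is not positive definite.

Put $q=\max(16,2\log m)$. Our hypothesis is that, for some $\tau>0$ and $B\ge1$ and for all $j,k$,
\begin{equation}\label{eq:A}
\Cov(W_j)\succeq\tau^2I_d,\quad
\|(Ma_k)_j\|_q\le\frac B{\sqrt m},\quad
\|\varepsilon_k\|_q\le B\tau,\quad
\|a_k^*(x-f(S\setminus k))\|_q\le B\tau .
\end{equation}
The last bound is not required for deterministic rows, such as frequencies with $p_k=1$. The procedure does not use $B$ or $\tau$.

\begin{theorem}\label{thm:main}
Let $f$ be any reconstruction map and let \eqref{eq:A} hold in design (D1) or (D2). Let $\alpha\in(0,1)$, and put $\Delta_j=|\Prob(x_j\in\mathcal C_j(\alpha))-(1-\alpha)|$.
\begin{enumerate}
\item[(i)] $\E\hat x^u=x$. Moreover, $\E\hat V_j$ equals $(1-1/m)\Cov(\hat x^u_j)$ in (D1) and $\Cov(\hat x^u_j)$ in (D2).
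\item[(ii)] For $1\le r\le N$, the $r$-th largest of $\Delta_1,\dots,\Delta_N$ satisfies
\begin{equation}\label{eq:main}
\Delta_{(r)}\le C(\alpha)\,\frac{B^6}{\eta^2}\Big(\frac1r+\frac{\log m}m\Big)^{1/4},
\end{equation}
where $C(\alpha)$ depends only on $\alpha$.
\end{enumerate}
\end{theorem}

Summing over $r$ shows that the average of $\Delta_j$ over any fixed set $J$ obeys \eqref{eq:main} with $r=|J|$, up to a constant. In particular, the expected hit rate on the support of $x$, a main criterion in \cite{source}, is close to $1-\alpha$ once the support is large. Since $\eta$ may tend to zero, $f$ can be run on almost all of the data. The proof is in Appendix \ref{app:proofs}.

\textbf{Algorithm.} The averages over $S$ can be computed by repeated cross-fitting. Let $1/\eta$ be an integer. Repeat the following steps $n$ times independently and average the outputs.
\begin{enumerate}
\item Draw independent uniform maps $\pi,\bar\pi,\pi',\bar\pi':[m]\to[1/\eta]$.
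\item Compute $g_k(\pi)=f(\{i:\pi(i)\ne\pi(k)\})$, and likewise for the other three maps. Define $t_k(\pi)$ and $y_k(\pi)$ by substituting $g_i(\pi)$ for every $g_i$ in $t_k(g_k)$ and $y_k$.
\item Put $v_k=t_k(\pi)-t_k(\bar\pi)$, $v_k'=t_k(\pi')-t_k(\bar\pi')$ and $\beta_{kl}(\pi)=1-\eta^{-1}\one\{\pi(k)=\pi(l)\}$.
\item Output $\sum_kt_k(\pi)$ in place of $\hat x^u$. In place of $\hat V_j$, output the symmetric part of
\[
V_0+\sum_ky_{k,j}(\pi)\otimes y_{k,j}(\pi')+\sum_{k\ne l}\beta_{kl}(\pi)\beta_{kl}(\pi')\,v_{k,j}\otimes v'_{l,j}.
\]
\end{enumerate}

\begin{proposition}\label{prop:mc}
This algorithm calls $f$ at most $4n/\eta$ times. Its regions satisfy the coverage bounds of Theorems \ref{thm:main} and \ref{thm:stable}, with the additional term $C(\alpha)B^2\eta^{-2}n^{-1/4}$.
\end{proposition}

\section{Confidence Intervals for Stable Networks}

Call $f$ \emph{stable} if there are data-dependent numbers $\ell_k(T)$ such that, for all $T,T'\subseteq[m]$ and all $k$,
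\begin{equation}\label{eq:stable}
\|A^*A+\Sigma\|\,|f(T)-f(T')|^2\le\sum_{i\in T\triangle T'}\ell_i(T)^2,\qquad\|\ell_k(S)\|_q\le B\tau .
\end{equation}
This is a Lipschitz condition. It does not make the remainder small.

\begin{theorem}\label{thm:stable}
In the setting of Theorem \ref{thm:main}, suppose also that \eqref{eq:stable} holds. Then
\[
\max_{1\le j\le N}\Delta_j\le C(\alpha)B^6\eta^{-2}m^{-1/8}\sqrt{\log m}.
\]
\end{theorem}

Consider an unrolled network that starts at a fixed $x^0$ and has layers
\begin{equation}\label{eq:unrolled}
x^{s+1}(T)=\Phi_s\Big(x^s(T)+\sum_{k\in T}\mu_{sk}a_k\big(b_k-a_k^*x^s(T)\big)\Big).
\end{equation}
The $\Phi_s$ are arbitrary Lipschitz maps, for instance convolutional ReLU networks. Suppose that the depth, the Lipschitz constants, the step sizes $\mu_{sk}$ and $\|A\|$ are bounded by constants. Suppose also that every $x^s$ satisfies the last bound in \eqref{eq:A} for all $k$. Then the output is stable, with $B$ enlarged by a constant factor; see Appendix \ref{app:disc}.

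\section{Applications}

\subsection{UQ for Regression with Sub-Gaussian Rows}\label{sec:reg}

Let the vectors $\sqrt m\,a_k$ be i.i.d., isotropic and $L$-sub-Gaussian, with $L\ge1$. Their entries need not be independent. Let the noise be i.i.d.\ centered Gaussian with covariance $\sigma^2I_d/d$, independent of $A$. Assume that the signal-to-noise ratio is bounded, $|x|\le L\sigma\sqrt m$. Take \emph{any} algorithm and project its output onto the ball of this radius.

Since $a_k$ is independent of $f(S\setminus k)$, condition \eqref{eq:A} holds with $\tau^2=\sigma^2/d$ and $B=CL^2\sqrt{\log m}$. Nothing about the algorithm remains to be checked. With $L$ fixed and $\eta=1/\log m$, coverage tends to $1-\alpha$ uniformly outside a set of $\operatorname{polylog}(m)$ coordinates, however large $N$ is.

\subsection{UQ for MRI with Random Masks}\label{sec:mri}

In (D2), let $(u_k)$ be the Fourier basis, so that $m=N$. Let the noise be Gaussian and $p_k\ge p$, which gives $\|A\|^2\le1/p$. Assume that $\|u_k^*(x-f(S\setminus k))\|_q\le L\sigma$ whenever $p_k<1$. Then \eqref{eq:A} holds with $\tau^2=\sigma^2/2$ and $B=C(L+\sqrt{\log N})/\sqrt p$. For fixed $p$ and $\eta$, the average coverage error tends to zero even if $L=N^c$ with $c<1/24$. The reconstruction error may thus be much larger than the noise.

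\begin{proposition}\label{prop:length}
(a) In Section \ref{sec:mri}, with $\mathcal E_k=\E|u_k^*(x-g_k)|^2$,
\begin{equation}\label{eq:length}
\E|\hat x^u-x|^2=\sum_k\frac{\sigma^2}{p_k}+\sum_{k:\,p_k<1}\Big(\frac1{p_k}-1\Big)\mathcal E_k .
\end{equation}
If $p_k\equiv p<1$ and $f$ ignores zero rows, then $N^{-1}\E|\hat x^u-x|^2\le(\sigma^2+\mathrm{MSE})/p$, where $\mathrm{MSE}=N^{-1}\E|x-f(S)|^2$.

(b) In Section \ref{sec:reg}, if $\sqrt m\,a_k$ is a standard real or complex Gaussian vector, then
\[
\frac1N\E|\hat x^u-x|^2\le\sigma^2+\frac{1+1/N}{m}\max_k\E|x-f(S\setminus k)|^2+\frac{CB^2\sigma^2\log m}{\eta\sqrt N}.
\]
\end{proposition}

The leading terms in (b) are what classical debiasing would give if the reconstruction came from an independent second data set. Holding out a fraction $\eta$ of the rows once gives $f$ the same amount of data, but multiplies these terms by $1/\eta$.

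\section{Final Remarks}

Randomness of the measurements suffices to debias any reconstruction method. Under \eqref{eq:A}, the accuracy of the method determines the size of the regions, and their validity needs no model of the method or of the signal.

The results have limits. The guarantee is an error bound whose exponents we have not optimized, and it does not certify coverage numerically at practical sizes. We report no experiments. The design must be random, so the fixed radial masks of \cite{source} are not covered. Its second moments must be known; without that knowledge, intervals of this length are unavailable in general even for moderately sparse signals \cite{CG}. It remains open how to detect the exceptional coordinates of an unstable map, and whether the variance is optimal for a given non-Gaussian prior.

\appendix

\section{Further Discussion of the Main Results}\label{app:disc}

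\textbf{Exceptional coordinates occur.} Let $\K=\R$, $N\ge2$ and $x=0$. Take standard normal noise and i.i.d.\ symmetric entries $a_{kj}=\pm m^{-1/2}$. Put $s_k=\sqrt m\,a_{k1}a_{k2}$ and $\Gamma=\sum_ks_k$, and define
\[
f(T)=\frac{\lambda\sqrt m}{1-\eta}\Big(\sum_{i\in T}s_i\Big)e_2 .
\]
For fixed $\lambda$, \eqref{eq:A} holds with $B=O(\sqrt{\log m})$. We have $t_k(g_k)_1=a_{k1}\varepsilon_k-\lambda s_k(\Gamma-s_k)$ and $D_{kl,1}=-\lambda s_ks_l$. Hence
\[
\hat x_1^u=W_1-\lambda(\Gamma^2-1),\qquad\hat V_1=1+\lambda^2(\Gamma^2+1)+o_\Prob(1),
\]
and $(W_1,\Gamma)$ tends to a standard normal pair. As $\lambda\to\infty$, the limiting squared statistic tends to $(\Gamma^2-1)^2/(\Gamma^2+1)$. This is below $c_{0.05}$ when $\Gamma^2\le6$, an event of probability greater than $0.98$. So $\Delta_1\not\to0$ for large $\lambda$.

\textbf{The bound on the residuals.} Some restriction of this kind is needed by any method. With a Fourier mask, adding $\lambda u_k$ to $x$ moves each pixel by $|\lambda|/\sqrt N$, yet leaves the data unchanged with probability $1-p_k$.

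\textbf{Sharpness of \eqref{eq:length}.} Give $x$ independent Fourier coefficients $\mathcal{CN}(u_k^*x_0,\mathcal E_k)$. The constant map $f\equiv x_0$ then has average held-out errors $\mathcal E_k$. If $\tilde x$ is unbiased for every $x$, then $u_k^*\tilde x$ is unbiased for $u_k^*x_0$ in the marginal model. The Cram\'er--Rao bound gives it variance at least $(\sigma^2+\mathcal E_k)/p_k$. Subtracting the variance $\mathcal E_k$ of $u_k^*x$ and summing shows that $\E|\tilde x-x|^2$ is at least \eqref{eq:length}. This is a noisy form of the Godambe--Joshi bound \cite{GJ}.

\textbf{Stability of unrolled networks.} In \eqref{eq:unrolled}, put $r_k^s(T)=b_k-a_k^*x^s(T)$ and $e_s=|x^s(T)-x^s(T')|$. Subtracting the two recursions gives
\[
e_{s+1}\le Ce_s+C\Big(\sum_{k\in T\triangle T'}|r_k^s(T)|^2\Big)^{1/2}.
\]
So the first part of \eqref{eq:stable} holds with $\ell_k(T)=C\max_s|r_k^s(T)|$. Taking $T=S\setminus k$ and $T'=S$ gives $|r_k^s(S)|\le|r^s_k(S\setminus k)|+\|A\|e_s\le C\max_s|r_k^s(S\setminus k)|$. The moment bound follows from \eqref{eq:A}.

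\section{Proofs}\label{app:proofs}

Rescale so that $\tau=1$. The symbol $\lesssim$ hides constants that depend at most on $\alpha$. We write $\E_k$ for integration over $X_k$ alone.

\subsection{Preliminary estimates}

Let $\mathcal H=\K\oplus\K^N$, and define $G_k:\mathcal H\to\K^N$ by $G_k(r,y)=M(a_kr-C_k^{1/2}y)$. An \emph{array} is a family $w_k(T)\in\mathcal H$ of functions of $X_k$ and $(X_i)_{i\in T}$, with $w_k(T)=w_k(T\setminus k)$ and $\|w_k(S)\|_q\lesssim B$. It is \emph{centered} if $\E_kG_kw_k(T)=0$ for all $k,T$.

Put $h_k(T)=x-f(T\setminus k)$ if $a_k$ is random, and $h_k(T)=0$ otherwise. The \emph{error array} and the \emph{remainder array} are
\[
w_k=(a_k^*h_k+\varepsilon_k,\ C_k^{1/2}h_k),\qquad w_k^\circ=(a_k^*h_k,\ C_k^{1/2}h_k).
\]
Both are centered, because $h_k$ does not depend on $X_k$. Their moment bounds follow from \eqref{eq:A} and $|C_k^{1/2}h_k|^2=\E_k|a_k^*h_k|^2$. For random and deterministic rows alike,
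\begin{equation}\label{eq:link}
G_kw_k(T)=t_k(f(T\setminus k))-MC_kx .
\end{equation}

For any array, let $\rho^2=\max_k\E_S|w_k(S)|^2$ and
\[
\bar w_k^T=\one\{k\notin T\}\,\E_Sw_k(S\setminus T),\qquad
\omega_{kl}^T=\bar w_k^T-\bar w_k^{T\cup l},\qquad
\omega_{kli}=\omega_{kl}-\omega_{kl}^i .
\]
Empty superscripts are omitted, and indices may coincide. Note that $\omega_{kli}=\omega_{kil}$.

\begin{lemma}\label{lem:bag}
For all $k$ and $T$, and every value of the data,
\[
|\bar w_k^T|^2\le\eta^{-|T|}\rho^2,\qquad
\sum_l|\omega_{kl}^T|^2\lesssim\eta^{-1-|T|}\rho^2,\qquad
\sum_{l,i}|\omega_{kli}|^2\lesssim\eta^{-2}\rho^2 .
\]
\end{lemma}
\begin{proof}
We may assume $k\notin T$. Let $\Phi=w_k(S\setminus T)$. The set $S\setminus T$ has the law of $S$ conditioned on an event of probability $\eta^{|T|}$, so $\E_S|\Phi|^2\le\eta^{-|T|}\rho^2$. This gives the first bound.

The variables $\beta_l=1-\eta^{-1}\one\{l\notin S\}$ are independent and centered, with variance at most $1/\eta$. For $l\ne k$ we have $\omega^T_{kl}=\E_S[\Phi\beta_l]$. For $T=\emptyset$ and distinct $k,l,i$ we have $\omega_{kli}=\E_S[\Phi\beta_l\beta_i]$. Bessel's inequality bounds the sums of these terms. The remaining terms are $\omega_{kk}^T=\bar w_k^T$ and $\omega_{kki}=\omega_{kik}=\omega_{kii}=\omega_{ki}$.
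\end{proof}

Fix a coordinate $j$, which we usually suppress. Let $\zeta_k^T$, $D_{kl}^T$ and $H_{kli}$ be the $j$-th entries of $G_k\bar w_k^T$, $G_k\omega_{kl}^T$ and $G_k\omega_{kli}$. Thus $D_{kk}=\zeta_k$. Set
\[
Z^T=\sum_k\zeta_k^T,\qquad V^T=\sum_{k,l}D_{kl}^T\otimes D_{lk}^T .
\]
A quantity with superscript set $T$ does not depend on $(X_i)_{i\in T}$. For the error array, \eqref{eq:link} shows that $Z=\hat x_j^u-x_j$ and that the off-diagonal $D_{kl}$ are those of \eqref{eq:est}. The remainder array has the same off-diagonal entries.

Let $J\ni j$ be a deterministic set of at most $m$ coordinates, and define
\[
\kappa^2=\max_{k,\,j\in J}(G_kG_k^*)_{jj},\qquad
\Lambda^2=\Big\|\sum_k(G_kG_k^*)_{JJ}\Big\|,\qquad
K=\sqrt m\,\kappa\rho,\qquad
e_J^2=\frac1{|J|}+\frac{\log m}m .
\]
Since $|(G_kv)_j|\le\kappa|v|$, Lemma \ref{lem:bag} gives, for each $k$,
\begin{equation}\label{eq:rows}
|\zeta_k^T|^2\le\frac{K^2}{\eta^{|T|}m},\qquad
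\sum_l|D_{kl}|^2\lesssim\frac{K^2}{\eta m},\qquad
\sum_{l,i}|H_{kli}|^2\lesssim\frac{K^2}{\eta^2m}.
\end{equation}
So the Frobenius norms satisfy $|V|\le|D|^2\lesssim K^2/\eta$ and $|H|^2\lesssim K^2/\eta^2$. We claim that
\begin{equation}\label{eq:mom}
\|\rho\|_q\lesssim B,\qquad\|\kappa\|_q\lesssim B/\sqrt m,\qquad\|K\|_{q/2}\lesssim B^2,\qquad\|\Lambda\|_8\lesssim Be_J\sqrt{|J|}.
\end{equation}
Indeed, $G_kG_k^*=M(a_ka_k^*+C_k)M$, and a maximum of $m^2$ variables costs a factor of at most $m^{2/q}\le e$ in $L^q$. This proves the first three bounds. For the last, we use \cite[Theorem A.1]{CGT}: independent positive semidefinite matrices $Y_k$ of size $n\ge3$ satisfy
\[
\Big(\E\big\|\sum_kY_k\big\|^4\Big)^{1/4}\lesssim\Big\|\sum_k\E Y_k\Big\|+\log n\,\big(\E\max_k\|Y_k\|^4\big)^{1/4}.
\]
Apply it to $Y_k=(Ma_k)_J(Ma_k)_J^*$, in real form and padded with zeros if necessary. We have $\sum_k\E Y_k=M_{JJ}\preceq I$ and $\|Y_k\|\le|J|\kappa^2$, which gives the claim.

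The next lemma is the second use of orthogonality, now across coordinates.

\begin{lemma}\label{lem:pixel}
For all vectors $v_k,v_k'\in\mathcal H$ and every $l$,
\[
\sum_{j\in J}\Big|\sum_k(G_kv_k)_j\otimes(G_lv'_k)_j\Big|^2\le\kappa^2\Lambda^2\sum_k|v_k|^2|v'_k|^2 .
\]
\end{lemma}
\begin{proof}
The map $v\mapsto(G_lv)_j$ has norm at most $\kappa$ and does not depend on $k$. So the left side is at most $\kappa^2\sum_{j\in J}|\sum_k(G_kv_k)_j\otimes v'_k|^2$. For real numbers $c_k$, the definition of $\Lambda$ gives $\sum_{j\in J}|\sum_kc_k(G_kv_k)_j|^2\le\Lambda^2\sum_kc_k^2|v_k|^2$. Apply this to each real coordinate of the $v'_k$ and sum.
\end{proof}

\begin{lemma}\label{lem:cov}
Let $Y_k$ and $Y_k^l$, $l\ne k$, be square-integrable random vectors. Suppose that $\E_kY_k=\E_kY_k^l=0$ and that $Y_k^l$ does not depend on $X_l$. Then $\E\, Y_k\otimes Y_l=\E\,(Y_k-Y_k^l)\otimes(Y_l-Y_l^k)$ for $k\ne l$, and
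\[
\E\Big|\sum_kY_k\Big|^2\le\sum_k\E|Y_k|^2+\sum_{k\ne l}\E|Y_k-Y_k^l|^2 .
\]
\end{lemma}
\begin{proof}
The products $Y_k^l\otimes Y_l$ and $Y_k^l\otimes Y_l^k$ vanish under $\E_l$, and $Y_k\otimes Y_l^k$ vanishes under $\E_k$. This is the identity. Take traces and apply Cauchy--Schwarz.
\end{proof}

From now on, a circle marks quantities built from the remainder array.

\begin{lemma}\label{lem:var}
For the error array,
\[
\E|\hat V_j-V|+\E|V-V^\circ-\Cov(W_j)|\lesssim B^4\eta^{-1}m^{-1/2}.
\]
Moreover, Theorem \ref{thm:main}(i) holds.
\end{lemma}
\begin{proof}
Centering gives $\E Z=0$, and Lemma \ref{lem:cov} gives $\E Z\otimes Z=\E V$. In (D1) we have $y_{k,j}=\zeta_k-Z/m$, so $\hat V_j=V-Z\otimes Z/m$. Since $\E|Z|^2\lesssim B^4/\eta$, the claims about $\hat V_j$ follow in this design.

Now let $\tilde w$ be a second array. Suppose that $\E_k[\zeta_k^T\otimes\zeta_k^T-\tilde\zeta_k^T\otimes\tilde\zeta_k^T]$ is the same deterministic matrix $N_k$ for all $T\not\ni k$. Apply Lemma \ref{lem:cov} to $Y_k=\zeta_k\otimes\zeta_k-\tilde\zeta_k\otimes\tilde\zeta_k-N_k$, with $Y_k^l$ obtained by adding the superscript $l$. By \eqref{eq:rows},
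\[
\sum_k|\zeta_k|^4\le K^4/m,\qquad
|\zeta_k\otimes\zeta_k-\zeta_k^l\otimes\zeta_k^l|\le2K(\eta m)^{-1/2}|D_{kl}|,
\]
and likewise for $\tilde w$. Hence $\sum_kY_k$ is centered and $\|\sum_kY_k\|_2\lesssim B^4\eta^{-1}m^{-1/2}$.

First take $\tilde w=w^\circ$. Since $\E[\varepsilon_k\mid a_k]=0$, we get $N_k=\Cov((Ma_k)_j\varepsilon_k)$. So $\sum_kY_k=V-V^\circ-\Cov(W_j)$.

In (D2), take next $\tilde w_k=\sqrt{1-p_k}\,(a_k^*h_k+\varepsilon_k,0)$. For some $z$ that does not depend on $X_k$,
\[
\zeta_k^T=\frac{\xi_k}{p_k}(z+u_{k,j}\nu_k)-z,\qquad
\tilde\zeta_k^T=\sqrt{1-p_k}\,\frac{\xi_k}{p_k}(z+u_{k,j}\nu_k).
\]
Taking second moments gives $N_k=|u_{k,j}|^2\sigma^2I_d/d$. These matrices sum to $V_0$, so $\sum_kY_k=V-\hat V_j$.
\end{proof}

\subsection{A Stein identity with a random variance}

For an arbitrary algorithm, $V$ need not concentrate. We therefore use test functions of both $Z$ and $V$. Define
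\begin{align*}
P_1&=\sum_l\Big|\sum_k\zeta_k^l\otimes D_{lk}\Big|^2,&
P_2&=\sum_{l,i}\Big|\sum_kD_{ki}^l\otimes D_{lk}\Big|^2,\\
P_3&=\sum_{l,i}\Big|\sum_k\zeta_k^{li}\otimes H_{lki}\Big|^2,&
P_4&=\sum_{l,i}\Big|\sum_k\zeta_k\otimes H_{lki}\Big|^2,
\end{align*}
and
\[
\delta_j=\big(\E[P_1+P_2+P_3]\big)^{1/2}+B^2\eta^{-1/2}(\E P_4)^{1/2}+B^{10}\eta^{-3}m^{-1/2}.
\]
The number $\delta_j$ does not depend on $J$.

\begin{proposition}\label{prop:stein}
Consider a centered array. Let $F:\R^d\times\mathrm{Sym}_d\to\R^d$ be $C^2$, with $F$ and its first two derivatives bounded by $1$. Then
\begin{equation}\label{eq:stein}
\big|\E\big[\langle Z,F(Z,V)\rangle-\langle V,\nabla_zF(Z,V)\rangle\big]\big|\lesssim\delta_j .
\end{equation}
Moreover, every set $J$ of at most $m$ coordinates satisfies
\begin{equation}\label{eq:avg}
\Big(\frac1{|J|}\sum_{j\in J}\delta_j^2\Big)^{1/2}\lesssim B^{10}\eta^{-3}e_J .
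\end{equation}
\end{proposition}

\begin{proof}
\emph{Step 1: the average bound.} Apply Lemma \ref{lem:pixel} for each fixed $l$, or each fixed pair $(l,i)$, and then Lemma \ref{lem:bag}:
\begin{align*}
\textstyle\sum_{j\in J}P_1&\le\textstyle\kappa^2\Lambda^2\sum_{l,k}|\bar w_k^l|^2|\omega_{lk}|^2\lesssim\eta^{-2}\Lambda^2\rho^2K^2,\\
\textstyle\sum_{j\in J}P_2&\le\textstyle\kappa^2\Lambda^2\sum_{l,k}|\omega_{lk}|^2\sum_i|\omega_{ki}^l|^2\lesssim\eta^{-3}\Lambda^2\rho^2K^2,\\
\textstyle\sum_{j\in J}(P_3+P_4)&\le\textstyle\kappa^2\Lambda^2\sum_{l,k,i}(|\bar w_k^{li}|^2+|\bar w_k|^2)|\omega_{lki}|^2\lesssim\eta^{-4}\Lambda^2\rho^2K^2 .
\end{align*}
By \eqref{eq:mom} and H\"older's inequality, $\E\Lambda^2\rho^2K^2\lesssim B^8|J|e_J^2$. This proves \eqref{eq:avg}.

\emph{Step 2: expansion.} The pair $(Z^i,V^i)$ does not depend on $X_i$, and $\E_i\zeta_i=0$. Hence
\[
\E\langle Z,F(Z,V)\rangle=\sum_i\E\langle\zeta_i,F(Z,V)-F(Z^i,V^i)\rangle .
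\]
Let $\phi(t)=\min(t,t^2)$, so that $\phi(s+t)\le4\phi(s)+4\phi(t)$. Expand $F$ to first order at $(Z,V)$. The left side of \eqref{eq:stein} is then $\lesssim\E[|A_1|+|A_2|+A_3+A_4]$, where
\begin{align*}
A_1&=\sum_i\zeta_i\otimes(Z-Z^i)-V,&A_2&=\sum_i\zeta_i\otimes(V-V^i),\\
A_3&=\sum_i|\zeta_i|\,\phi(|V-V^i|),&A_4&=\sum_i|\zeta_i|\,\phi(|Z-Z^i|).
\end{align*}

\emph{Step 3: the term $A_1$.} We have $Z-Z^k=\sum_lD_{lk}$ and $\zeta_k-D_{kl}=\zeta_k^l$. So
\[
A_1=\sum_lY_l,\qquad Y_l=\sum_k\zeta_k^l\otimes D_{lk}.
\]
Put $Y_l^i=\sum_k\zeta_k^{li}\otimes D_{lk}^i$. In $Y_l$ and $Y_l^i$, the first factors do not depend on $X_l$ and the second factors vanish under $\E_l$. Furthermore,
\[
Y_l-Y_l^i=\sum_kD_{ki}^l\otimes D_{lk}+\sum_k\zeta_k^{li}\otimes H_{lki}.
\]
Lemma \ref{lem:cov} gives $\E|A_1|^2\le\E[P_1+2P_2+2P_3]$.

\emph{Step 4: the terms $A_2$ and $A_3$.} Since $D_{kl}^i=D_{kl}-H_{kli}$,
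\[
V-V^i=\sum_{k,l}\big(H_{kli}\otimes D_{lk}+D_{kl}\otimes H_{lki}-H_{kli}\otimes H_{lki}\big).
\]
Cauchy--Schwarz in $(k,l)$ and the symmetry of $H$ in its last two indices give
\[
|A_2|\le2|D|P_4^{1/2}+Km^{-1/2}|H|^2 .
\]
With $s_i^2=\sum_{k,l}|H_{kli}|^2$, we also have $|V-V^i|\le2|D|s_i+s_i^2$. So $\phi(|V-V^i|)\lesssim(|D|^2+1)s_i^2$, and
\[
A_3\lesssim Km^{-1/2}(|D|^2+1)|H|^2 .
\]
By \eqref{eq:rows} and \eqref{eq:mom}, $\E[|A_2|+A_3]\lesssim\delta_j$.

\emph{Step 5: the term $A_4$.} For each $i$, apply Lemma \ref{lem:cov} to $Y_k=D_{ki}$ and $Y_k^l=D_{ki}^l$. Summing over $i$ gives
\[
\sum_i\E|Z-Z^i|^2\le\E[|D|^2+|H|^2]\lesssim B^4\eta^{-2}.
\]
Put $s=q/2\ge\max(8,\log m)$. Then $\phi(t)\le t^{2-2/s}$, and H\"older's inequality yields
\[
\E A_4\le\Big(\sum_i\E|\zeta_i|^s\Big)^{1/s}\Big(\sum_i\E|Z-Z^i|^2\Big)^{1-1/s}
\lesssim m^{1/s}\frac{B^2}{\sqrt m}\,B^4\eta^{-2}\lesssim\delta_j .\qedhere
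\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

\begin{lemma}\label{lem:stud}
Let $Z,V$ belong to the error array. Suppose that a random $\tilde Z$ and a random symmetric $\tilde V$ satisfy $\E|\tilde Z-Z|+\E|\tilde V-V|\le\vartheta$. Then the region with center $x_j+\tilde Z$ and matrix $\tilde V$ has coverage error
\[
\lesssim B\eta^{-1/4}(\delta_j+\delta_j^\circ)^{1/2}+\vartheta^{1/2}.
\]
\end{lemma}

\begin{proof}
\emph{Step 1: $V$ is bounded below.} Let $\psi:\R\to[0,1]$ be smooth, equal to $1$ on $(-\infty,-1/8]$ and to $0$ on $[0,\infty)$. For a unit vector $e\in\R^d$, take $F(z,v)=e\arctan(e^Tz)\,\psi(e^Tve)$. Writing $y=e^Tz$ and using $y\arctan y\ge y^2/(1+y^2)$, we get
\[
\langle z,F\rangle-\langle v,\nabla_zF\rangle\ge\psi(e^Tve)\,\frac{y^2-e^Tve}{1+y^2}\ge\frac18\one\{e^Tve\le-1/8\}.
\]
So \eqref{eq:stein} for the remainder array gives $\Prob(e^TV^\circ e\le-1/8)\lesssim\delta_j^\circ$.

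Let $\Omega$ be the event that $V^\circ$ has an eigenvalue at most $-1/4$. On $\Omega$, we have $e^TV^\circ e\le-1/8$ whenever $e$ is within angle $(8+8|V^\circ|)^{-1/2}$ of the corresponding eigenvector. Averaging over $e$, with $d\le2$, gives $\E[\one_\Omega(1+|V^\circ|)^{-1/2}]\lesssim\delta_j^\circ$. Also $\E(1+|V^\circ|)^{1/2}\lesssim B^2\eta^{-1/2}$. Cauchy--Schwarz yields $\Prob(\Omega)\lesssim B\eta^{-1/4}(\delta_j^\circ)^{1/2}$.

We may assume that $\epsilon=(\delta_j+\vartheta)^{1/2}$ is below a small constant depending on $\alpha$. Since $\Cov(W_j)\succeq I$, Lemma \ref{lem:var} and Markov's inequality give
\[
p_0:=\Prob(V\not\succeq I/2)\lesssim B\eta^{-1/4}(\delta_j^\circ)^{1/2}+\epsilon .
\]

\emph{Step 2: the chi-square equation.} Let $t\in[c_\alpha/2,2c_\alpha]$. Choose a smooth $\varphi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,t]$, vanishes on $[t+\epsilon,\infty)$ and has $|\varphi'|\le2/\epsilon$. Put $\bar\varphi=\E\varphi(\chi_d^2)$ and
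\[
\Psi(Q)=\tfrac12Q^{-d/2}e^{Q/2}\int_0^Q(\varphi(s)-\bar\varphi)s^{d/2-1}e^{-s/2}\,ds .
\]
Then $2Q\Psi'+(d-Q)\Psi=\varphi-\bar\varphi$. For $Q\le c_\alpha/2$ and for $Q\ge3c_\alpha$, respectively, $\Psi(Q)$ equals
\[
\frac{1-\bar\varphi}2\int_0^1s^{d/2-1}e^{Q(1-s)/2}\,ds
\qquad\text{and}\qquad
\frac{\bar\varphi}{2Q}\int_0^\infty(1+s/Q)^{d/2-1}e^{-s/2}\,ds .
\]
These formulas, and the differential equation in between, give $|\Psi^{(i)}(Q)|\lesssim\epsilon^{-1}(1+Q)^{-1-i}$ for $i=0,1,2$.

\emph{Step 3: the test function.} Mollify the indicator of $\{v\succeq3I/8\}$ at radius $1/8$. This gives $\chi:\mathrm{Sym}_d\to[0,1]$ with bounded derivatives, equal to $1$ on $\{v\succeq I/2\}$ and supported in $\{v\succeq I/4\}$. Set
\[
F(z,v)=\chi(v)\,\Psi(Q)\,y,\qquad y=v^{-1}z,\quad Q=z^Tv^{-1}z .
\]
On the support of $\chi$ we have $|y|^2\le4Q$, $dy=v^{-1}(dz-dv\,y)$ and $dQ=2y^Tdz-y^Tdv\,y$. So the first two derivatives of $y$ are $\lesssim(1+Q)^{1/2}$, and those of $Q$ are $\lesssim1+Q$. Thus $F$ and its first two derivatives are $\lesssim1/\epsilon$. A direct computation gives
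\[
\langle v,\nabla_zF\rangle-\langle z,F\rangle=\chi(v)\,[2Q\Psi'+(d-Q)\Psi]=\chi(v)\,(\varphi(Q)-\bar\varphi).
\]
Now evaluate $Q$ at $(Z,V)$. By \eqref{eq:stein}, $|\E\chi(V)(\varphi(Q)-\bar\varphi)|\lesssim\delta_j/\epsilon\le\epsilon$. Use this at $t$ and at $t-\epsilon$. Since the $\chi_d^2$ density is bounded near $c_\alpha$,
\begin{equation}\label{eq:chi}
|\Prob(V\succeq I/2,\ Q\le t)-\Prob(\chi_d^2\le t)|\lesssim\epsilon+p_0\qquad\text{for }|t-c_\alpha|\le c_\alpha/4 .
\end{equation}

\emph{Step 4: perturbation.} Outside an event of probability at most $p_0+\epsilon$, we have $V\succeq I/2$ and $|\tilde Z-Z|+|\tilde V-V|\le\epsilon$. Then $(1-2\epsilon)V\preceq\tilde V\preceq(1+2\epsilon)V$. So the region contains $x_j$ if $Q\le c_\alpha-C\epsilon$, and misses it if $Q>c_\alpha+C\epsilon$. Apply \eqref{eq:chi}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Part (i) is in Lemma \ref{lem:var}. Lemmas \ref{lem:var} and \ref{lem:stud} give, for every $j$,
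\begin{equation}\label{eq:final}
\Delta_j\lesssim B\eta^{-1/4}(\delta_j+\delta_j^\circ)^{1/2}.
\end{equation}
For $r\le m$, let $J$ consist of $r$ coordinates with the largest $\Delta_j$. This set is deterministic. By \eqref{eq:avg} for both arrays, some $j\in J$ has $\delta_j+\delta_j^\circ\lesssim B^{10}\eta^{-3}e_J$. Hence $\Delta_{(r)}\le\Delta_j\lesssim B^6\eta^{-7/4}e_J^{1/2}$, which implies \eqref{eq:main}. For $r>m$, use $\Delta_{(r)}\le\Delta_{(m)}$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:stable}}

Take $J=\{j\}$. We replace Lemma \ref{lem:pixel} by a bound on
\[
\gamma^2=\sup_{c\in\R^m,\,|c|=1}\Big[\sum_k\Big|\sum_{i\ne k}c_i\omega_{ki}\Big|^2+\sum_{k\ne l}\Big|\sum_{i\ne k,l}c_i\omega_{kli}\Big|^2\Big].
\]
This quantity is the same for the error array and the remainder array.

\emph{Step 1: reduction to $\gamma$.} Put $\bar\gamma^2=\kappa^2\gamma^2+K^2/(\eta m)$. For all $c\in\R^m$,
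\begin{equation}\label{eq:op}
\sum_k\Big|\sum_ic_iD_{ki}\Big|^2\le\sum_{k,l}\Big|\sum_ic_iH_{kli}\Big|^2\lesssim\bar\gamma^2|c|^2 .
\end{equation}
The first inequality holds because $H_{kki}=D_{ki}$. For the second, the terms missing from $\gamma$ are $c_k\zeta_k$ when $l=k$, and $(c_k+c_l)D_{kl}$ when $l\ne k$. They are bounded by \eqref{eq:rows} and by $\sum_{k:k\ne l}|D_{kl}|^2\le\kappa^2\gamma^2$. The bound \eqref{eq:op} extends coordinatewise to coefficients $c_i\in\R^d$. It also gives $\sum_k|D_{ki}|^2\lesssim\bar\gamma^2$.

In particular, $P_4\lesssim\bar\gamma^2K^2$. In $P_1$, $P_2$ and $P_3$, substitute
\[
\zeta_k^l=\zeta_k-D_{kl},\qquad D_{ki}^l=D_{ki}-H_{kli},\qquad\zeta_k^{li}=\zeta_k-D_{ki}-D_{kl}+H_{kli}.
\]
There are three kinds of terms.
\begin{itemize}
\item By \eqref{eq:op}, those with $\zeta_k$ contribute $\lesssim\bar\gamma^2K^2$, and the one with $D_{ki}$ in $P_2$ contributes $\lesssim\bar\gamma^2|D|^2$.
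\item The one with $D_{ki}$ in $P_3$ contributes at most $\sum_i(\sum_k|D_{ki}|^2)(\sum_{l,k}|H_{lki}|^2)\lesssim\bar\gamma^2|H|^2$.
\item For those with $D_{kl}$ or $H_{kli}$, use Cauchy--Schwarz in $k$ and bound the second factor by \eqref{eq:rows} for row $l$. They contribute $\lesssim(|D|^2+|H|^2)K^2/(\eta^2m)$.
\end{itemize}
Thus $P_1+P_2+P_3\lesssim\eta^{-2}K^2\bar\gamma^2+\eta^{-4}K^4/m$. By \eqref{eq:mom},
\begin{equation}\label{eq:dg}
\delta_j+\delta_j^\circ\lesssim B^5\eta^{-1}m^{-1/2}\|\gamma\|_8+B^{10}\eta^{-3}m^{-1/2}.
\end{equation}

\emph{Step 2: tilting the subsample.} Fix the data and a unit vector $c$. Let $U_i$ be independent and uniform on $[0,1]$. For $|t|\le\eta/2$, put $S_t=\{i:U_i\le1-\eta+tc_i\}$. Let $\Xi(t)$ be the vector with components
\[
\E_Uw_k(S_t)\quad(k\in[m]),\qquad\E_U[w_k(S_t\cup l)-w_k(S_t\setminus l)]\quad(k\ne l).
\]
It is a polynomial in $t$. The components of $\Xi'(0)$ are $(1-\eta)^{-1}\sum_{i\ne k}c_i\omega_{ki}$ and $(1-\eta)^{-2}\sum_{i\ne k,l}c_i\omega_{kli}$. Hence $\gamma\le\sup_c|\Xi'(0)|$.

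Let $\theta=4\cdot\one_{[0,1/4]}-2\eta^{-1}\one_{(1-\eta/2,1]}$. All thresholds lie in $[1/4,1-\eta/2]$, so the $(k,l)$ component of $\Xi(t)$ equals $\E_U[w_k(S_t)\theta(U_l)]$. The functions $1,\theta(U_1),\dots,\theta(U_m)$ are orthogonal, with squared norms $\lesssim1/\eta$. Therefore
\begin{align*}
|\Xi(t)-\Xi(0)|^2&\lesssim\eta^{-1}\sum_k\E_U|w_k(S_t)-w_k(S_0)|^2\\
&\lesssim\eta^{-2}\|A^*A+\Sigma\|\,\E_U|f(S_t)-f(S_0)|^2 .
\end{align*}
For the second line, we conditioned term $k$ on the event $U_k>1-\eta/2$, which has probability $\eta/2$ and removes $k$ from both sets. We then used $\sum_k(|a_k^*h|^2+|C_k^{1/2}h|^2)=h^*(A^*A+\Sigma)h$.

Given $S_0$, the probability that $k\in S_0\triangle S_t$ is at most $|tc_k|/\eta\le|c_k|$. Also $\sum_k|c_k|\le\sqrt m$. With $\ell^2=\max_k\E_S\ell_k(S)^2$, stability gives
\[
|\Xi(t)-\Xi(0)|\lesssim\eta^{-1}m^{1/4}\ell\qquad\text{for }|t|\le\eta/2 .
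\]

\emph{Step 3: from increments to the derivative.} Let $s=\sqrt{\eta(1-\eta)}\ge\eta$. Expand $w_k(S)$ in the orthonormal basis $\prod_{i\in T}(\one\{i\in S\}-1+\eta)/s$, with coefficients $\hat w_k(T)$. Writing $c_T=\prod_{i\in T}c_i$, the components of $\Xi(t)$ are
\[
\sum_T\hat w_k(T)(t/s)^{|T|}c_T\qquad\text{and}\qquad s^{-1}\sum_{T\not\ni l}\hat w_k(T\cup l)(t/s)^{|T|}c_T .
\]
Since $\sum_{|T|=n}c_T^2\le1/n!$, Cauchy--Schwarz and Parseval bound the squared norm of the coefficient of $t^n$ by
\[
\frac{s^{-2n}}{n!}\Big(1+\frac{n+1}{s^2}\Big)m\rho^2\lesssim s^{-2n-2}m\rho^2 .
\]
So truncating $\Xi$ at degree $n_0=\lceil\log_2m\rceil$ changes it by $\lesssim\rho/\eta$ on $|t|\le\eta/2$, and leaves $\Xi'(0)$ unchanged. By Bernstein's inequality, a polynomial $P$ of degree $n_0$ has $|P'(0)|\le(n_0/t_0)\max_{|t|\le t_0}|P(t)|$. This holds for vector-valued $P$ by duality. Apply it to the truncation of $\Xi-\Xi(0)$ to get
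\[
\gamma\lesssim\eta^{-2}(m^{1/4}\ell+\rho)\log m .
\]
As $\|\ell\|_q\lesssim B$, \eqref{eq:dg} gives $\delta_j+\delta_j^\circ\lesssim B^{10}\eta^{-3}m^{-1/4}\log m$. Now apply \eqref{eq:final}. \qed

\subsection{Proofs of Propositions \ref{prop:mc} and \ref{prop:length}}

\begin{proof}[Proof of Proposition \ref{prop:mc}]
The set $\{i:\pi(i)\ne\pi(k)\}$ has the law of $S\setminus k$. Given the data, the expectations of $t_k(\pi)$, $y_k(\pi)$ and $\beta_{kl}(\pi)v_k$, $l\ne k$, are therefore $t_k(g_k)$, $y_k$ and $D_{kl}$. So each repetition is conditionally unbiased for $(\hat x_j^u,\hat V_j)$. We bound its second moments.

By \eqref{eq:link}, $\sum_kt_k(\pi)-x$ is a sum over $1/\eta$ folds. Given $\pi$ and the data outside a fold, the terms of that fold are independent and centered. So coordinate $j$ has $L^2$ norm $\lesssim B^2/\eta$.

Next, $y_{k,j}(\pi)$ and $v_{k,j}$ have $L^4$ norms $\lesssim B^2/\sqrt m$. So the single sum in the algorithm has $L^2$ norm $\lesssim B^4$. Adding the terms $k=l$ to the double sum changes it by $\lesssim B^4\eta^{-2}$ in $L^2$. It then becomes $\sum_{a,a'}Y_{aa'}\otimes Y'_{aa'}$, where
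\[
Y_{aa'}=\sum_{k:\pi(k)=a}v_{k,j}\big(1-\eta^{-1}\one\{\pi'(k)=a'\}\big),\qquad
Y'_{aa'}=\sum_{l:\pi'(l)=a'}v'_{l,j}\big(1-\eta^{-1}\one\{\pi(l)=a\}\big).
\]
Given the data and $(\pi,\bar\pi)$, the terms of $Y_{aa'}$ are independent, centered and bounded by $|v_{k,j}|/\eta$. Hence $\|Y_{aa'}\|_4\lesssim B^2/\eta$, and likewise for $Y'_{aa'}$. The double sum thus has $L^2$ norm $\lesssim B^4\eta^{-4}$.

Averaging $n$ repetitions gives a Monte Carlo error $\lesssim B^4\eta^{-4}n^{-1/2}$ in $L^2$. Add this to $\vartheta$ in Lemma \ref{lem:stud}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:length}]
We return to the original scale. By Lemma \ref{lem:cov},
\[
\E|\hat x^u-x|^2=\sum_k\E|G_k\bar w_k|^2+\sum_{k\ne l}\E\operatorname{Re}\langle G_k\omega_{kl},G_l\omega_{lk}\rangle .
\]

(a) The range of $G_k$ is spanned by $u_k$, so the cross terms vanish. Also
\[
G_k\bar w_k=u_k\big[(\xi_k/p_k-1)\,u_k^*(x-g_k)+\xi_k\nu_k/p_k\big],
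\]
which gives \eqref{eq:length}. If $f$ ignores zero rows, then $f(S\setminus k)=f(S)$ on the event $\xi_k=0$, and this event is independent of $f(S\setminus k)$. With Jensen's inequality, $(1-p)\mathcal E_k\le\E|u_k^*(x-f(S))|^2$. Sum over $k$.

(b) For fixed $h$, we have $\E|(a_ka_k^*-I/m)h|^2\le(N+1)|h|^2/m^2$. Also $\E|a_k\varepsilon_k|^2=N\sigma^2/m$. With Jensen's inequality, the diagonal terms give the first two terms of the bound. By Lemma \ref{lem:bag}, the cross terms are $\lesssim\eta^{-1}m\,\E[\mu\rho^2]$, where $\mu=\max_{k\ne l}\|G_k^*G_l\|$. We have
\[
\|G_k^*G_l\|\le|a_k^*a_l|+(|a_k|+|a_l|)/\sqrt m+1/m .
\]
Gaussian moment bounds give $\|\mu\|_2\lesssim\sqrt N\,(\log m)/m$. Since $\|\rho^2\|_2\lesssim B^2\sigma^2$, the claim follows.
\end{proof}

\end{document}
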